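\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand\R{\mathbb R}
\newcommand\M{\mathcal M}
\def\limx{\lim_{x\rightarrow\infty}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]

\title{Short proofs for the Cadena--Kratz extension\\
of the class of regularly varying functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cadena and Kratz studied the class $\M$ of positive measurable functions,
bounded on finite intervals, that have a finite order at infinity. We derive
their characterizations of $\M$ and of its index from one double inequality
between powers of $x$, a few lines each. The representation of Karamata type
is obtained with constant coefficients, and the critical case of the Karamata
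theorem needs no argument of its own. We also reprove their Tauberian theorem,
for a positive order and functions vanishing at $0^+$, replacing its concavity
condition by the weaker one of monotonicity.

\vspace{2ex}
\noindent{\it Keywords: order of a function; regularly varying function;
Karamata's representation theorem; Karamata's theorem; Karamata's Tauberian
theorem}

\vspace{2ex}
\noindent{\it AMS classification}: 26A12; 40E05; 44A10
\end{abstract}

\section*{Introduction}

Regular variation goes back to Karamata's work of 1930 (see \cite{Karamata}
and \cite{BGT}), and later became the usual description of heavy tails in
Extreme Value Theory (see \cite{deHaan}).

\noindent{\it Definition.} A positive measurable function $U$ is regularly
varying (RV) with index $\rho$ when $U(tx)/U(x)\to t^\rho$ as $x\to\infty$,
for each $t>0$.

This limit fails to exist for functions as simple as $2+\sin(x)$. In 2014,
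Cadena and Kratz \cite{CK} proposed a larger class $\M$, asking only that $U$
eventually dominate the powers below $x^\rho$ and be dominated by those above.
Their central result is a list of four characterizations: by a logarithmic
limit, by generalized moments, by a representation of Karamata type, and by a
generalized Karamata theorem (\cite{CK}, Theorems 1.1, 1.2, 1.3 and 2.2). They
completed it with a Tauberian theorem (\cite{CK}, Theorem 2.4). The first and
third characterizations were proved again by Cadena \cite{Cadena}. Cadena,
Kratz and Omey developed the theory in \cite{CKO1}, and gave in \cite{CKO2}
shorter arguments for some neighbouring classes.

The purpose of this note is to prove these five theorems with as little as
possible. We use the inequality $x^p\le U(x)\le x^q$, valid for large $x$ when
$p<\rho<q$, and we either take its logarithm or integrate it. No result on
$\M$ or on RV functions is quoted. Three observations remove most of the
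earlier work.
\begin{itemize}
\item The integrand in the representation can be taken constant. This removes
L'H\^opital's rule, the auxiliary functions and the special case $\rho=0$.
\item In the Karamata theorem, the interval $[x/2,x]$ alone gives the lower
bound. The critical case then merges with the case of positive order.
\item In the Tauberian theorem, the far part of the transform is controlled by
the transform itself. This removes Jensen's inequality, and concavity with it.
\end{itemize}
Integrating two-sided bounds is a classical method, and \cite{CKO2} is the
closest work to ours in this respect. A remark after each theorem says what is
borrowed and what is saved. For \cite{CKO1}, we rely on the account given in
\cite{CKO2}.

Section 1 contains the first three characterizations, and Section 2 the
Karamata and Tauberian theorems. All proofs are collected in the appendix.

\section{Characterizations of the class $\M$}

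We write $\R^+=(0,\infty)$. Limits are taken as $x\to\infty$ unless stated
otherwise, and ``eventually'' means for all large enough $x$.

\subsection{The class and its order}

\begin{defi}
An eventually positive function $U$ has \emph{order} $\rho\in\R$ if, for every
$\delta>0$,
\begin{equation}\label{def}
\limx\frac{U(x)}{x^{\rho+\delta}}=0
\quad\text{and}\quad
\limx\frac{U(x)}{x^{\rho-\delta}}=\infty .
\end{equation}
The class $\M$ consists of the positive measurable functions on $\R^+$ that
are bounded on finite intervals and have an order.
\end{defi}

\begin{teo}[First characterization]\label{T1}
For $U$ eventually positive and $\rho\in\R$, the following are equivalent:
\begin{itemize}
\item[(i)] $U$ has order $\rho$;
\item[(ii)] $\log(U(x))/\log(x)\to\rho$;
\item[(iii)] whenever $p<\rho<q$,
\begin{equation}\label{S}
x^p\le U(x)\le x^q\quad\text{eventually.}
\end{equation}
\end{itemize}
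To obtain (i), it is enough to have \eqref{S} up to positive constant factors,
for $p$ and $q$ arbitrarily close to $\rho$.
\end{teo}

In particular the order is unique. It is denoted by $\rho_U$ in \cite{CK}.

\begin{rmq}
This theorem is close to a rewording of the definition, and the saving here is
small. The direct proofs in \cite{Cadena} and \cite[Lemma 2.8]{CKO2} compare
the quotients in \eqref{def} with an auxiliary constant, which is then
eliminated through upper and lower limits. Comparing them with $1$ avoids this
step. The implication from \eqref{S} to \eqref{def} is the same as theirs.
\end{rmq}

\subsection{The index and the representation}

The \emph{$\M$-index} of $U$ is
$$
\kappa_U:=\sup\Big\{r\in\R:\int_1^\infty x^{r-1}U(x)\,dx<\infty\Big\}.
$$

\begin{teo}[Second characterization]\label{T2}
Let $U\in\M$ and $\rho\in\R$. Then $U$ has order $\rho$ if and only if
$\kappa_U=-\rho$.
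\end{teo}

\begin{rmq}
The existence of an order is also presupposed in \cite[Theorem 1.2]{CK}, where
$\rho_U$ is required to satisfy \eqref{def} on both sides of the equivalence.
It cannot be dropped. The function equal to $1$ when $\lfloor x\rfloor$ is
even and to $1/x$ otherwise has $\kappa_U=0$, but has no order.
\end{rmq}

\begin{teo}[Representation of Karamata type]\label{T3}
Let $U$ be positive and measurable on $\R^+$, bounded on finite intervals, and
let $\rho\in\R$.
\begin{itemize}
\item[(i)] If $U$ has order $\rho$, there are $b>1$ and functions $\alpha$,
$\epsilon$, $\beta$ on $[b,\infty)$, with $\beta$ locally integrable, such that
\begin{equation}\label{cond}
\alpha(x)/\log(x)\to0,\qquad \epsilon(x)\to1,\qquad \beta(x)\to\rho,
\end{equation}
and
\begin{equation}\label{rep}
U(x)=\exp\Big\{\alpha(x)+\epsilon(x)\int_b^x\frac{\beta(t)}{t}\,dt\Big\},
\qquad x\ge b.
\end{equation}
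One can take any $b>1$, with $\epsilon\equiv1$ and $\beta\equiv\rho$.
\item[(ii)] If $U$ has such a representation, then $U\in\M$ with order $\rho$.
\end{itemize}
\end{teo}

\begin{rmq}~
\begin{enumerate}
\item In \cite{CK} and \cite{Cadena}, $\beta(x)=\log(U(x))/\log(x)$, and
$\epsilon$ is a quotient whose limit comes from L'H\^opital's rule. That
construction fails for $\rho=0$, a case treated separately through $xU(x)$.
The idea of putting the whole remainder into $\alpha$ appears in
\cite[Theorem 2.9]{CKO2}. There $\beta$ still varies, so the direct half needs
an averaging argument, which a constant $\beta$ makes unnecessary.
\item Nothing is lost by the constant choice. Given any admissible $\beta$ and
$\epsilon$, define $\alpha$ by \eqref{rep}. If $U$ has order $\rho$, then
\eqref{mean} below shows that $\alpha(x)/\log(x)\to0$.
\end{enumerate}
\end{rmq}

\section{Karamata's theorems on $\M$}

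\subsection{Karamata's Theorem}

For $b>0$ and $r\in\R$, set
$$
I_r(x):=\int_b^x t^{r-1}U(t)\,dt,\qquad
J_r(x):=\int_x^\infty t^{r-1}U(t)\,dt .
$$
The two conditions introduced in \cite{CK} read as follows, the second one
including the finiteness of $J_r$:
$$
(C1r)\quad \frac{\log(I_r(x))-\log(U(x))}{\log(x)}\to r,
\qquad
(C2r)\quad \frac{\log(J_r(x))-\log(U(x))}{\log(x)}\to r .
$$

\begin{teo}[Generalized Karamata Theorem]\label{T4}
Let $U$ be positive on $\R^+$ and Lebesgue integrable on finite intervals. Let
$b>0$ and $r,\rho\in\R$.
\begin{itemize}
\item[(i)] If $\rho+r\ge0$, then
$$
U\text{ has order }\rho\quad\Longleftrightarrow\quad
\frac{\log(I_r(x))}{\log(x)}\to\rho+r\ \text{ and $(C1r)$ holds.}
$$
\item[(ii)] If $\rho+r<0$, then
$$
U\text{ has order }\rho\quad\Longleftrightarrow\quad
\frac{\log(J_r(x))}{\log(x)}\to\rho+r\ \text{ and $(C2r)$ holds.}
$$
\end{itemize}
\end{teo}

Part (i) contains both (K1$^*$) and (K3$^*$) of \cite{CK}, and part (ii) is
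(K2$^*$). When $U$ is bounded on finite intervals, the left-hand sides say that
$U\in\M$ with $\M$-index $-\rho$, by Theorem \ref{T2}. We state them in terms
of the order because integrability does not force this boundedness, as
$U(x)=x^{-1/2}$ shows.

\begin{rmq}
The proof in \cite{CK} goes through a two-part lemma based on L'H\^opital's
rule. It then treats $\rho+r=0$ in two further cases, according to whether
$I_r$ is bounded. In \cite[Proposition 2.10]{CKO2}, two-sided bounds are
integrated, for subclasses of the functions of order $0$, by means of the
classical Karamata theorem and away from the critical exponent. Here only
powers are integrated, and the critical exponent is included.
\end{rmq}

\subsection{Karamata's Tauberian Theorem}

For $U$ right continuous and of locally bounded variation, consider the
Laplace--Stieltjes transform $\widehat U$ through
$$
L(x):=\widehat U(1/x)=\int_{(0,\infty)}e^{-t/x}\,dU(t),\qquad x>0 .
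$$
If $U$ is not monotone, the integral is the limit of the integrals over
$(\delta,T]$ as $\delta\to0$ and $T\to\infty$.

\begin{teo}\label{T5}
Let $U$ be positive, right continuous and of locally bounded variation on
$\R^+$, with $U(0^+)=0$. Let $\rho>0$.
\begin{itemize}
\item[(i)] If $U\in\M$ with order $\rho$, then $L\in\M$ with order $\rho$.
\item[(ii)] If $L\in\M$ with order $\rho$ and $U$ is non-decreasing, then
$U\in\M$ with order $\rho$.
\end{itemize}
The monotonicity in (ii) holds whenever $x^{-\eta}U(x)$ is concave on $\R^+$
for some $\eta\ge0$.
\end{teo}

This contains \cite[Theorem 2.4]{CK}, which assumes $U$ continuous and, in
(ii), the concavity above for some $\eta\in[0,\rho)$.

\begin{rmq}
Our proof of (i) is that of \cite{CK} and \cite[Proposition 2.13]{CKO2}, with
an additive constant in place of a splitting of the integral. In (ii), the
bound $U\le eL$ is classical and is used in \cite{CK}. The opposite bound is
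obtained there from Jensen's inequality, and concavity is still assumed in
\cite[Theorem 2.12]{CKO2}. We use instead a truncation of the kind familiar
from Tauberian theorems under dominated variation (see \cite{dHS} and
\cite[\S2.10]{BGT}). We claim no priority for this device or for the monotone
statement.
\end{rmq}

\section{Conclusion}

The four characterizations of Cadena and Kratz, and the Abelian half of their
Tauberian theorem, are the inequality \eqref{S} read in logarithmic or in
integrated form. The Tauberian half needs one more inequality, \eqref{cut},
which holds for non-decreasing $U$. The other results of \cite{CK}, on
algebraic properties, infinite orders and domains of attraction, are not
considered here.

\appendix

\section{Proofs for Section 1}

\begin{proof}[Proof of Theorem \ref{T1}]
For $x>1$, the inequalities \eqref{S} read $p\le\log(U(x))/\log(x)\le q$, so
(ii) and (iii) are the same statement. Under (i), the quotient $U(x)/x^q$ is
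eventually below $1$ and $U(x)/x^p$ is eventually above $1$, which is (iii).
Conversely, bounds $cx^p\le U(x)\le Cx^q$ with $c,C>0$, $p>\rho-\delta$ and
$q<\rho+\delta$ give both limits in \eqref{def}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Apply \eqref{S} with the order $\rho_U$ of $U$. If $r<-\rho_U$, choose
$q\in(\rho_U,-r)$: eventually $x^{r-1}U(x)\le x^{r+q-1}$, so the integral
converges. If $r>-\rho_U$, choose $p=-r$: eventually $x^{r-1}U(x)\ge1/x$, so
it diverges. Hence $\kappa_U=-\rho_U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]~
\begin{itemize}
\item \emph{Proof of (i)}

Take $\epsilon\equiv1$, $\beta\equiv\rho$ and
$\alpha(x):=\log(U(x))-\rho\log(x/b)$. Then \eqref{rep} is an identity, and
$\alpha(x)/\log(x)\to0$ by Theorem \ref{T1}.

\item \emph{Proof of (ii)}

For each $\delta>0$ we have $|\beta-\rho|\le\delta$ eventually, so
$\int_b^x|\beta(t)-\rho|\,dt/t\le C_\delta+\delta\log(x)$ for some constant
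$C_\delta$. Therefore
\begin{equation}\label{mean}
\int_b^x\frac{\beta(t)}{t}\,dt=(\rho+o(1))\log(x).
\end{equation}
Now \eqref{cond} and \eqref{rep} give $\log(U(x))/\log(x)\to\rho$, and
Theorem \ref{T1} applies.\qedhere
\end{itemize}
\end{proof}

\section{Proofs for Section 2}

\begin{proof}[Proof of Theorem \ref{T4}]
Subtracting the two limits on either right-hand side gives
$\log(U(x))/\log(x)\to\rho$, so $U$ has order $\rho$.

Conversely, suppose that $U$ has order $\rho$. Let $p<\rho+r<q$, with $q<0$ in
case (ii). By \eqref{S}, there is $a>b$ such that
$t^{p-1}\le t^{r-1}U(t)\le t^{q-1}$ for $t\ge a$. Integrating, we get for
$x\ge2a$
\begin{align*}
x^p\int_{1/2}^1t^{p-1}dt=\int_{x/2}^xt^{p-1}dt
&\ \le\ I_r(x)\ \le\ I_r(a)+\frac{x^q}{q}
&&\text{in case (i), where $q>0$,}\\
\frac{x^p}{|p|}&\ \le\ J_r(x)\ \le\ \frac{x^q}{|q|}
&&\text{in case (ii).}
\end{align*}
By Theorem \ref{T1}, $I_r$ in case (i), and $J_r$ in case (ii), has order
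$\rho+r$. This is the first limit, and subtracting
$\log(U(x))/\log(x)\to\rho$ from it gives $(C1r)$ or $(C2r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Let $0<p<\rho<q$.
\begin{itemize}
\item \emph{Proof of (i)}

By \eqref{S} and the boundedness of $U$ on finite intervals, there is $C$ such
that $x^p-C\le U(x)\le x^q+C$ for \emph{all} $x>0$. We integrate by parts, the
boundary terms vanishing by this bound and by $U(0^+)=0$, and obtain
$L(x)=\int_0^\infty U(xt)e^{-t}dt$. Hence
$$
\Gamma(1+p)\,x^p-C\le L(x)\le\Gamma(1+q)\,x^q+C .
$$
So $L$ is positive, measurable and bounded on finite intervals, and it has
order $\rho$ by Theorem \ref{T1}.

\item \emph{Proof of (ii)}

Here $dU$ is a positive measure giving mass $U(x)$ to $(0,x]$. For $x,y>0$,
\begin{equation}\label{cut}
L(y)-e^{-x/(2y)}L(2y)\ \le\ U(x)\ \le\ e\,L(x).
\end{equation}
The right inequality holds because $e^{-t/x}\ge e^{-1}$ for $t\le x$. The left
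one holds because $e^{-t/y}\le1$ for $t\le x$, and
$e^{-t/y}\le e^{-x/(2y)}e^{-t/(2y)}$ for $t>x$.

Take $y=x^\theta$ with $p/\rho<\theta<1$. The subtracted term
$e^{-x^{1-\theta}/2}L(2x^\theta)$ tends to $0$, since $L$ grows at most like a
power. Applying \eqref{S} to $L$, with $p/\theta<\rho<q$, we find
$x^p-1\le U(x)\le e\,x^q$ eventually. So $U$ has order $\rho$ by Theorem
\ref{T1}. Being positive and non-decreasing, it belongs to $\M$.

\item \emph{Proof of the last assertion}

A positive concave function on $\R^+$ is non-decreasing, since a chord of
negative slope would force it to become negative. Its product with $x^\eta$,
$\eta\ge0$, is then non-decreasing too.\qedhere
\end{itemize}
\end{proof}

\end{document}
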